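# Polynomial Rewritings or Hardness: A Dichotomy for Positive $\mathcal{ALCHOI}$ Ontologies with Closed Predicates

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed predicates let an ontology-mediated query exploit the parts of the data that are known to be complete. Ahmetaj, Ortiz and Šimkus rewrote the c-acyclic queries over $\mathcal{ALCHOI}$ ontologies with closed predicates into polynomial-size Datalog programs with stable negation. That language is coNP-complete in data complexity. We ask for which ontologies a tractable target suffices.

We answer this for *positive* TBoxes, whose concepts use neither negation nor universal restrictions. They include all $\mathcal{ALCHOI}$ TBoxes in the usual normal form and all $\mathcal{ELI}$ TBoxes. For every positive TBox and every set of closed predicates, either some union of conjunctive queries is coNP-hard in data complexity, or every such union can be rewritten into Datalog under the well-founded semantics. In the second case, the rewriting of a c-acyclic query is computed in polynomial time. Without nominals, the hard query is a single conjunctive query, which settles the dichotomy question for $\mathcal{ELI}$ TBoxes with closed predicates. Positivity cannot simply be dropped: unless P = NP, some $\mathcal{ALCI}$ ontology with closed predicates is neither tractable nor coNP-hard.

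## 1 Introduction

An *ontology-mediated query* (OMQ) evaluates a database query under a logical theory, usually a Description Logic (DL) TBox. Data is normally treated as incomplete. Declaring a predicate *closed* says that the data lists all of its instances.

Closing a predicate can remove a choice or create one. Let $\mathsf{suppliedBy}$ be closed, and consider

$$\mathsf{Part}\sqsubseteq \mathsf{Unavailable}\sqcup\exists \mathsf{suppliedBy}.\top,\qquad \exists\mathsf{needs}.\mathsf{Unavailable}\sqsubseteq\mathsf{Unavailable}.$$

The data resolves the disjunction. A part without a listed supplier is unavailable, and so is everything that depends on it. These inferences are non-monotonic and recursive, yet easy to compute. In contrast, the disjunction-free inclusion

$$\mathsf{Part}\sqsubseteq\exists\mathsf{suppliedBy}.\mathsf{Certified}$$

forces a choice among the listed suppliers of each part. Queries can use such choices to encode satisfiability.

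Ahmetaj, Ortiz and Šimkus [1] handle both situations with one polynomial translation into Datalog with stable negation. It covers $\mathcal{ALCHOI}$ and the *c-acyclic* conjunctive queries (CQs), which generalize instance queries. The resulting program guesses how the individuals are interpreted, even when no guess is needed. Our goal is to find out exactly when guessing can be avoided, and whether the rewriting can then remain polynomial.

Following [8, 9], we classify *ontologies*, that is, TBoxes together with their closed predicates. An ontology is *tractable* if every union of CQs (UCQ) can be answered under it in time polynomial in the data. It is *coNP-hard* if some UCQ is coNP-hard under it. We define a model-theoretic property, *convexity*, and prove the following.

**Theorem 1.** *Let $\mathcal O$ be an $\mathcal{ALCHOI}$ ontology with closed predicates whose TBox is positive.*

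1. *From $\mathcal O$ and a UCQ $q$ one can compute a Datalog program with negation that, under the well-founded semantics, returns only certain answers. If $q$ is c-acyclic, the computation takes polynomial time.*
2. *If $\mathcal O$ is convex, then for every $q$ this program returns all certain answers. In particular, $\mathcal O$ is tractable.*
3. *If $\mathcal O$ is not convex, it is coNP-hard. If moreover it has no nominals, a single tree-shaped CQ is coNP-hard.*

Thus, unless P = NP, one translation is correct for every tractable positive ontology. It does not need to test convexity. Our second result shows that some restriction on the TBox is necessary.

**Theorem 2.** *For every language $L\in\mathrm{NP}$ there is an $\mathcal{ALCI}$ ontology with closed predicates under which every UCQ can be answered in polynomial time with an oracle for $L$, and the complement of $L$ reduces in polynomial time to answering an instance query. Hence, unless P = NP, some such ontology is neither tractable nor coNP-hard.*

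Data and queries may use all predicates. The classification therefore concerns the TBox as written. Normalizing an arbitrary TBox introduces new concept names, and exposing these can make a tractable ontology hard.

### 1.1 Related Work

**Closed predicates.** Lutz, Seylan and Wolter [8, 9] proved PTime/coNP dichotomies for DL-Lite$_{\mathcal R}$ and $\mathcal{EL}$ TBoxes with closed predicates. In their tractable cases, closure does not change the answers over consistent data. They observed that this fails for $\mathcal{ELI}$, and left the dichotomy open for $\mathcal{ELI}$ and for $\mathcal{ALCHI}$. Theorem 1 answers the first question positively, and Theorem 2 answers the second negatively. The same authors showed that individual OMQs with closed roles have no dichotomy [9]. Theorem 2 has to control all queries over one ontology at once.

**Rewritings and open-world classifications.** The translation of [1] was extended to $\mathcal{ALCHOIQ}$ in [7], again with stable negation. From [1] we take the marking of types and their encoding as tuples of bits. Without closed predicates, classifications of OMQs and of ontologies appear in [3] and [5, 10], respectively. Our plan follows Lutz and Wolter [10]: a genuine disjunction yields hardness in the style of Schaerf [13], and its absence yields invariance under unravelling. Closed predicates obstruct both steps, since an existential restriction may have to pick its witness anywhere in the data. Nominals add choices that do not cause hardness. To deal with these effects we use finite covers without short cycles, as in [11], and powers of structures, as in constraint satisfaction [4].

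### 1.2 Organization

Sections 2 and 3 fix the setting. Section 4 defines convexity and proves hardness. Section 5 constructs least models for convex ontologies. Sections 6 and 7 give the marking algorithm and the rewriting. Section 8 proves Theorem 2, and Section 9 concludes. The passage from a hard UCQ to a hard CQ is in the Appendix.

## 2 DL Preliminaries

### 2.1 $\mathcal{ALCHOI}$ with Closed Predicates

A *role* is a role name $p$ or its inverse $p^-$. Concepts are built from concept names, $\top$, $\bot$ and nominals $\{o\}$ using $\sqcap,\sqcup,\neg,\exists r.C,\forall r.C$, with the standard semantics. A TBox $\mathcal T$ is a finite set of concept inclusions $C\sqsubseteq D$ and role inclusions $r\sqsubseteq s$. We write $r\sqsubseteq^* s$, and call $s$ a *super-role* of $r$, if this follows from the role inclusions by reflexivity, transitivity and inversion.

An *ontology* is a pair $\mathcal O=(\mathcal T,\Sigma)$, where $\Sigma$ is a finite set of *closed* concept and role names. The inverse of a closed role name is also called closed. We call the individuals in $\mathcal T$ *nominals* and all other individuals *ordinary*. Concepts will mention only the nominals of $\mathcal T$.

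We view an *ABox* $\mathcal A$ as a finite interpretation whose domain $\mathrm{ind}(\mathcal A)$ consists of individuals and includes the nominals. An isolated individual can be recorded with a spare concept name. Let $\rho_{\mathcal A}(a,b)$ be the set of roles holding from $a$ to $b$. The individuals $a,b$ are *neighbours* if this set is non-empty; possibly $a=b$.

A *model of $\mathcal A$* is an interpretation that contains $\mathcal A$, satisfies $\mathcal T$, and gives each closed predicate the same extension as $\mathcal A$ does. Individuals denote themselves. Elements outside $\mathrm{ind}(\mathcal A)$ are *anonymous*. An *extension* of $\mathcal A$ is an ABox that contains $\mathcal A$ and has the same closed assertions. Its models are models of $\mathcal A$.

Until Section 7, ABoxes are assumed to satisfy the role inclusions. This loses nothing. Closing an ABox under them either adds a closed assertion, in which case there was no model, or leaves the models unchanged.

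### 2.2 Positive TBoxes

A concept is *positive* if it uses neither $\neg$ nor $\forall$. Positive concepts remain true when facts are added. A *tree concept* is a positive concept without $\sqcup$ and $\bot$. Every positive concept is equivalent to a finite disjunction of tree concepts, its *disjuncts*.

A TBox is *positive* if both sides of each concept inclusion are positive. The normal form of [1] permits role inclusions and inclusions

$$B_1\sqcap\dots\sqcap B_n\sqsubseteq B_{n+1}\sqcup\dots\sqcup B_k,\qquad A\sqsubseteq\exists r.A',\qquad A\sqsubseteq\forall r.A',$$

where the $B_i$ are concept names, nominals, $\top$ or $\bot$. We read the last form as the equivalent $\exists r^-.A\sqsubseteq A'$. So TBoxes in normal form are positive, as are $\mathcal{ELI}$ TBoxes of any depth.

In Sections 3–7 we fix an ontology $\mathcal O$ with a positive TBox.

## 3 Ontology-Mediated Queries

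A tuple $\vec a$ of individuals is a *certain answer* to a UCQ $q$ over $\mathcal A$ if $q(\vec a)$ holds in all models of $\mathcal A$. For data complexity we fix $\mathcal O$, $q$ and a finite data signature containing their predicates.

We need only one property of c-acyclic queries. By rolling up [1, Section 3], such a query can be brought in polynomial time into the form

$$\exists\vec y\,\Big(\bigwedge_i C_i(z_i)\wedge\bigwedge_j r_j(u_j,v_j)\Big),\tag{1}$$

where the $C_i$ are tree concepts, and closed predicates force every quantified variable to denote an individual.

We first separate off a bounded number of global choices. A *context* $\Gamma$ is a finite set of positive concepts that is closed under subconcepts and contains both sides of each concept inclusion of $\mathcal T$. The *type* of an element is the set of concepts in $\Gamma$ that it satisfies. A predicate is *active* if it occurs in $\mathcal T$ or $\Gamma$. A role is *free* if it is active and has no closed super-role.

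**Definition 1.** A model $\mathcal J$ of $\mathcal A$ is *tight* (for $\Gamma$) if:

- (T1) each nominal has the same type in $\mathcal J$ as in $\mathcal A$;
- (T2) each concept of $\Gamma$ that is non-empty in $\mathcal J$ is non-empty in $\mathcal A$;
- (T3) each inactive predicate has the same extension in $\mathcal J$ as in $\mathcal A$.

Let $k_\Gamma=(n_0+1)\sum_{C\in\Gamma}|C|$, where $n_0$ is the number of nominals. An extension is *small* if it arises by adding at most $k_\Gamma$ individuals and at most $k_\Gamma$ assertions over active predicates, and then closing under the role inclusions.

**Lemma 1.** *A tuple $\vec a$ is a certain answer to $q$ over $\mathcal A$ iff $q(\vec a)$ holds in all tight models of all small extensions of $\mathcal A$.*

*Proof.* These tight models are models of $\mathcal A$, which gives one direction. Conversely, let $\mathcal J$ be a countermodel. Shrink its inactive predicates to their extensions in $\mathcal A$. A positive concept $C$ that holds at an element is witnessed by at most $|C|$ elements and $|C|$ facts. Add to $\mathcal A$ one such set of elements and facts for each non-empty $C\in\Gamma$, and one for each nominal and each concept in its type. Then $\mathcal J$ is a tight model of the resulting small extension. ∎

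## 4 Convexity and Hardness

### 4.1 Coverings

A *projection* $f:\mathcal J'\to\mathcal J$ is a surjection such that:

- each nominal is its own only preimage;
- $d$ and $f(d)$ belong to the same concept names;
- for every role $r$, $f$ maps the $r$-successors of $d$ onto those of $f(d)$.

By induction, $d$ and $f(d)$ satisfy the same concepts.

A *covering* $g:\mathcal B\to\mathcal A$ of ABoxes is a surjection that has the first two properties, maps the neighbours of each $b$ onto those of $g(b)$, and satisfies $\rho_{\mathcal B}(b,b')=\rho_{\mathcal A}(g(b),g(b'))$ for all neighbours $b,b'$. Coverings are projections, and they compose.

To *glue* interpretations is to take their disjoint union and identify the copies of each nominal. Gluing coverings of $\mathcal A$ gives a covering of $\mathcal A$. A *multiple* of $\mathcal A$ is obtained by gluing finitely many copies of $\mathcal A$. We identify $\mathcal A$ with the first copy.

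**Lemma 2.**

1. *If $g:\mathcal B\to\mathcal A$ is a covering and $\mathcal J$ is a tight model of $\mathcal A$, then $g$ extends to a projection onto $\mathcal J$ from a tight model of $\mathcal B$, called the pullback.*
2. *Gluing tight models of coverings of $\mathcal A$ gives a tight model of the glued covering, and changes no type.*
3. *Let $\Gamma'\supseteq\Gamma$ be a finite, subconcept-closed set of positive concepts. Identifying those anonymous elements of a tight model that agree on $\Gamma'$ gives a finite tight model, and preserves the truth values of all concepts in $\Gamma'$.*

*Proof.* (1) Add the anonymous elements of $\mathcal J$ to $\mathrm{ind}(\mathcal B)$, extend $g$ by the identity, and copy concept names along $g$. Put $r(d,e)$ whenever $r(g(d),g(e))$ holds in $\mathcal J$, provided that $r$ is free or $d,e$ are neighbours in $\mathcal B$.

Edges of $\mathcal J$ with a non-free role join neighbours of $\mathcal A$, so they lift because $g$ is a covering. The other edges lift by surjectivity. Thus $g$ is a projection. Role inclusions hold because super-roles of free roles are free. Closed and inactive predicates are as in $\mathcal B$.

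(2) Use induction on $C\in\Gamma$. A non-nominal element keeps its successors. A nominal satisfies $\exists r.C$ after gluing iff it does so in one part, and its type is the same in all parts.

(3) Let the facts of the quotient be the images of facts, and use induction on concepts. Anonymous elements occur in no closed or inactive facts. ∎

### 4.2 Convexity

A positive concept $F$ is *local* for $\mathcal A$ if, for every subconcept $\exists r.G$ of $F$ and every nominal $o$, the truth value of $G$ at $o$ is the same in all tight models of all multiples of $\mathcal A$. A *test* is an assertion $F(a)$ with $F$ local and $a$ ordinary. A model *refutes* a set of tests if all of them fail in it.

The concepts in $\Gamma$ are local by (T1). By induction on $F$, gluing tight models of multiples of $\mathcal A$ does not change the truth value of a local concept at non-nominal elements.

We may *tag* an ABox by adding, for each ordinary $e$, an assertion $M_e(e)$ with a fresh concept name. By (T3), in a tight model of a multiple, $M_e$ holds exactly at the copies of $e$. Tagging has no other effect on tight models, so we use tags in tests freely.

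**Definition 2.** $\mathcal O$ is *convex* if the following holds for every context, every ABox $\mathcal A$ and every finite non-empty set $\Phi$ of tests. If each member of $\Phi$ fails in some tight model of $\mathcal A$, then some tight model of a multiple of $\mathcal A$ refutes $\Phi$.

Multiples appear because one copy of $\mathcal A$ may offer new witnesses to another. A reduction can use only disjunctions that survive copying.

**Proposition 1.** *If $\mathcal O$ is not convex, some UCQ is coNP-hard. If there are no nominals, some tree-shaped CQ is coNP-hard.*

*Proof.* Take a counterexample with an inclusion-minimal set of tests $F_1(a_1),\dots,F_k(a_k)$. Then $k\ge2$. For each $j$, some tight model $\mathcal J_j$ of a multiple refutes all tests but the $j$-th. By gluing on further models we can assume that it is the same multiple for all $j$. Rename this multiple $\mathcal A$. By symmetry between copies:

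(H) In every tight model of a multiple of $\mathcal A$, every copy satisfies one of the tests.

Let $\mathsf{Bad}$ be the disjunction of all $C\in\Gamma$ that are empty in $\mathcal A$, and of all $\{o\}\sqcap C$ such that $C\in\Gamma$ fails at $o$ in $\mathcal A$. If $\mathsf{Bad}$ is empty in a model of a multiple, then shrinking the inactive predicates makes the model tight. So the conclusion of (H) holds in such models too.

Take fresh roles $e_{p,j}$ for $p\le3$ and $j\le k$, and set

$$Q=Q_1\sqcap Q_2\sqcap Q_3,\qquad Q_p=\bigsqcup_{j\le k}\exists e_{p,j}.F_j .$$

Given a 3-CNF formula $\chi$, build $\mathcal A_\chi$ from one copy of $\mathcal A$ per variable and one per clause. Represent each clause by an ordinary individual $c$ of its copy. Suppose its $p$-th literal has variable $x$, and write $a_j^x$ for $a_j$ in the copy of $x$. If the literal is negative, add $e_{p,1}(c,a_1^x)$. Otherwise add $e_{p,j}(c,a_j^x)$ for all $j\ne1$.

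If $\chi$ is satisfiable, glue $\mathcal J_1$ for the true variables and the clauses with $\mathcal J_2$ for the false variables, and add the new edges. By locality $Q$ is empty, and by tightness so is $\mathsf{Bad}$.

Conversely, take a model of $\mathcal A_\chi$ in which both are empty. Make $x$ true iff $F_1(a_1^x)$ holds. By (H), a falsified clause would belong to $Q$. So $\chi$ is satisfied.

Thus $\chi$ is unsatisfiable iff $Q\sqcup\mathsf{Bad}$ is non-empty in every model. Replacing each nominal by a fresh concept name, asserted for that nominal only, turns this condition into a Boolean UCQ. The second claim is proved in the Appendix. ∎

## 5 Characterization of Least Models

In this section $\mathcal O$ is convex and $\Gamma$ is fixed. We first show that witnesses never have to be sought in distant parts of the data. We then show that passing to a covering gains nothing.

### 5.1 Forest Models

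**Definition 3.** A *forest extension* of an ABox is an extension obtained by finitely many of the following steps, followed by closure under the role inclusions:

- (F1) add a new individual $c$ and one assertion $r(b,c)$, where $b$ is an ordinary individual already present;
- (F2) add a concept assertion, a role assertion involving a nominal, or a role assertion between individuals that are joined by a closed role.

A *forest model* of $\mathcal A$ is a model that is the union of a chain $\mathcal A=\mathcal A_0\subseteq\mathcal A_1\subseteq\cdots$, in which each member is a forest extension of the previous one.

The next lemma is the main step. It repairs one violated inclusion.

**Lemma 3.** *Let a tight model of $\mathcal B$ refute a finite set $\Phi$ of tests. Let $C\sqsubseteq D\in\mathcal T$, and let the ordinary individual $a$ satisfy $C$ in $\mathcal B$. Then there are:*

- *a multiple $\mathcal B_0$ of $\mathcal B$;*
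- *a forest extension $\mathcal B'$ of $\mathcal B_0$ in which $a$ satisfies $D$;*
- *a tight model of a multiple of $\mathcal B_0$ that refutes $\Phi$ and contains $\mathcal B'$, with the new individuals of $\mathcal B'$ as anonymous elements.*

*Proof.* **Witnesses.** In a tight model of a multiple of $\mathcal B$, the individual $a$ satisfies $D$. Choosing true disjuncts and suitable successors, and stopping at nominals, gives a finite tree that we call a *witness*. Each node $x$ carries an element $\pi(x)$ and a concept $C_x\in\Gamma$ true at it. The root carries $a$ and $D$. If $\pi(x)$ is a nominal, $x$ is a leaf. Otherwise $x$ also carries a conjunction $L_x$ of concept names true at $\pi(x)$, each child $y$ is reached along an $r_y$-edge, and

$$L_x\sqcap\mathop{\sqcap}_y\exists r_y.C_y\quad\text{logically implies}\quad C_x .$$

A witness has at most $|D|$ edges. Its *cost* is the number of nodes $x$ with $\pi(x)$ anonymous.

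**Descriptions.** Let $\mathcal E$ be a multiple of $\mathcal B$, and consider a witness in a tight model of a multiple of $\mathcal E$. Let $N_x$ be the disjunction of the nominals whose type contains $C_x$. Using tags for $\mathcal E$, define

$$F_x=\begin{cases}N_x&\text{if }\pi(x)\text{ is a nominal},\\ M_e\sqcap L_x\sqcap\mathop{\sqcap}_y\exists r_y.F_y&\text{if }\pi(x)\text{ is a copy of an ordinary }e\in\mathrm{ind}(\mathcal E),\\ N_x\sqcup\big(L_x\sqcap\mathop{\sqcap}_y\exists r_y.F_y\big)&\text{if }\pi(x)\text{ is anonymous}.\end{cases}$$

We call $F_{\rm root}(a)$ the *$\mathcal E$-description* of the witness. There are finitely many descriptions.

In tight models, $F_x$ implies $C_x$. Hence, at a nominal, $F_x$ is false in the second case and has the truth value of $C_x$ in the other two. So descriptions are tests.

If a description holds in another tight model, it yields a witness there, after cutting the tree at nodes sent to nominals. The cost does not increase. It stays the same only if all nodes of the third kind are again sent to anonymous elements, and then nothing is cut.

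**A most expensive model.** Among the tight models of multiples of $\mathcal B$ that refute $\Phi$, choose one whose cheapest witness has the largest possible cost $\kappa$. Call it $\mathcal J_0$, and call the multiple $\mathcal B_0$. We may assume that $\mathcal J_0$ is finite: apply Lemma 2(3) with the concepts of $\Phi$ and of all $\mathcal B$-descriptions. This creates no cheaper witness, since the description of such a witness would already have held before.

**Two lifts.** Call a fact $p(d,d')$ of $\mathcal J_0$ *movable* if $p$ is a free role name and $d,d'$ are not nominals. Free groups are residually finite. So there is a finite group $G$, with a generator $\xi_f$ for each movable fact $f$, in which no non-empty reduced word of length at most $|D|$ equals $1$.

Let $\mathcal E$ be the multiple of $\mathcal B_0$ with copies indexed by $G$, where the first copy has index $1$. Let $\mathcal J_1$ be the corresponding gluing of copies of $\mathcal J_0$. Define $\mathcal J_2$ on the same domain as the closure, under the role inclusions, of:

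- the facts of $\mathcal E$;
- all copies of the non-movable facts of $\mathcal J_0$;
- the *twisted facts* $p((d,g),(d',g\xi_f))$, for movable $f=p(d,d')$ and $g\in G$.

Dropping the index is a projection onto $\mathcal J_0$ from both interpretations. Twisted facts imply no closed or inactive facts. So $\mathcal J_1$ and $\mathcal J_2$ are tight models of $\mathcal E$ that refute $\Phi$. Neither has a witness of cost below $\kappa$, because witnesses project to $\mathcal J_0$ with the same cost.

**Applying convexity.** Some tight model $\mathcal J$ of a multiple of $\mathcal E$ refutes $\Phi$ and every $\mathcal E$-description that fails in $\mathcal J_1$ or in $\mathcal J_2$. By the choice of $\kappa$, it has a witness of cost at most $\kappa$. The description of this witness holds in both $\mathcal J_1$ and $\mathcal J_2$.

The cost cannot drop in either model. So both contain the whole tree, with tagged nodes at the individuals named by their tags and nodes of the third kind at anonymous elements. In $\mathcal J_1$, a path from $a$ that avoids nominals stays in the copy with index $1$. Hence all tags name individuals of $\mathcal B_0$. Therefore *the witness in $\mathcal J_2$ uses only individuals of $\mathcal B_0$ and anonymous elements.*

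**This witness is a forest.** For each of its edges between non-nominal elements, choose a fact from the list above that implies it. If the fact is not twisted, it belongs to $\mathcal B_0$ or can be added by (F2).

Form a multigraph whose edges are the distinct twisted facts chosen. Its vertices are the anonymous elements of the witness, and one vertex standing for all ordinary individuals of $\mathcal B_0$. It is connected, and each vertex has a well-defined index in $G$. Traversing an edge multiplies the index by some $\xi_f^{\pm1}$. A twisted fact is determined by $f$ and the index of its source, and also by $f$ and the index of its target. So a cycle, including a loop or two parallel edges, would give a non-empty reduced word of length at most $|D|$ that equals $1$. Hence the multigraph is a tree, and its edges can be added by (F1).

Add the concept names $L_x$ and the edges to nominals by (F2). A leaf $x$ at a nominal satisfies $C_x$ already in $\mathcal B_0$, by (T1). This gives $\mathcal B'$, and $\mathcal J_2$ is the required model. ∎

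**Proposition 2.** *Suppose $\mathcal A$ has a tight model, and each member of a finite set $\Phi$ of tests fails in some tight model of $\mathcal A$. Then $\mathcal A$ has a tight forest model that refutes $\Phi$.*

*Proof.* We build a chain of forest extensions $\mathcal A_n$ with the following invariant. Some tight model $\mathcal J_n$ of a multiple of $\mathcal A$ refutes $\Phi$ and contains $\mathcal A_n$, with the added individuals anonymous. Convexity gives this for $\mathcal A_0=\mathcal A$.

Suppose an ordinary individual $a$ violates $C\sqsubseteq D$ in $\mathcal A_n$. Let $\mathcal B$ be the union of $\mathcal A_n$ and that multiple. It lies between the multiple and $\mathcal J_n$. So $\mathcal J_n$ is a tight model of $\mathcal B$, and tight models of multiples of $\mathcal B$ are tight models of multiples of $\mathcal A$. In particular, $\Phi$ consists of tests for $\mathcal B$.

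Apply Lemma 3. Let $\mathcal A_{n+1}$ be the restriction of $\mathcal B'$ to $\mathrm{ind}(\mathcal A_n)$ and the new trees attached to it. It is connected to the rest of $\mathcal B'$ only through nominals, which have the same types in both. Hence $a$ satisfies $D$ in $\mathcal A_{n+1}$, and the invariant is kept.

Treat all violations fairly and take the union of the chain. A positive concept that holds at an element of the union holds there at some finite stage. So the union refutes $\Phi$, has properties (T1)–(T3), and satisfies all inclusions at non-nominal elements. Nominals satisfy them too, since they have the same types as in $\mathcal J_0$. ∎

### 5.2 From Coverings Back to the Data

Suppose some covering of $\mathcal A$ has a tight model. For $a\in\mathrm{ind}(\mathcal A)$, let $m(a)$ be the intersection of the types of all preimages of $a$, in all tight models of all coverings of $\mathcal A$.

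**Theorem 3.** *If $\mathcal O$ is convex and some covering of $\mathcal A$ has a tight model, then $\mathcal A$ has a tight model $\mathcal J_{\mathcal A}$ such that:*

1. *every individual $a$ has type $m(a)$;*
2. *the edges between ordinary individuals are those of $\mathcal A$;*
3. *the anonymous elements form trees attached to ordinary individuals. Each tree edge carries one role and its super-roles, and all other edges at anonymous elements lead to nominals.*

*Proof.* By Lemma 2(2), there are a single covering $g:\mathcal B\to\mathcal A$ and a tight model $\mathcal J$ of $\mathcal B$ such that, for every ordinary $b$ and every $C\in\Gamma\setminus m(b)$, some preimage of $b$ is not in $C$.

Fix an ordinary $a$. Let $Y$ be the set of pairs $(b,i)$, where $b$ is an ordinary neighbour of $a$ and $1\le i\le|\mathrm{ind}(\mathcal B)|$. Take a new individual $c$. Let $H$ be the set of maps $h:\{c\}\cup Y\to\mathrm{ind}(\mathcal B)$ such that $g(h(c))=a$ and, for each such $b$, the values $h(b,i)$ list exactly the neighbours of $h(c)$ in $g^{-1}(b)$. As $g$ is a covering:

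$(\ast)$ Every preimage of $a$ equals $h(c)$ for some $h\in H$. For each $(b,i)\in Y$, every preimage of $b$ equals $h(b,i)$ for some $h\in H$.

Let $\mathcal P$ consist of the tuples in $\mathrm{ind}(\mathcal B)^H$ whose entries all have the same $g$-image, with each nominal identified with its constant tuple. Two tuples are neighbours if they are neighbours in each coordinate. Concept names, and the roles between neighbours, are copied from $\mathcal A$. Every coordinate map $\mathcal P\to\mathcal B$ is a covering, since a step in one coordinate can be accompanied in all the others.

Obtain $\mathcal E$ by gluing two copies of $\mathcal P$ and adding $c$. Give $c$ the concept names of $a$ and its edges to nominals. For $y=(b,i)\in Y$, join $c$ by the roles $\rho_{\mathcal A}(a,b)$ to both copies of the tuple $(h(y))_{h\in H}$. For each $h$, the $h$-th coordinate map together with $c\mapsto h(c)$ is a covering $\mathcal E\to\mathcal B$. All of these induce the same covering $\bar g:\mathcal E\to\mathcal A$.

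Consider the following tests, where $u$ ranges over the ordinary neighbours of $c$:

- $C(c)$ for $C\in\Gamma\setminus m(a)$, and $C(u)$ for $C\in\Gamma\setminus m(\bar g(u))$;
- $\exists r.M_u(c)$ for active $r\notin\rho_{\mathcal E}(c,u)$.

By $(\ast)$, each test of the first kind fails in the pullback of $\mathcal J$ along a suitable $h$. For a test of the second kind, take any of these pullbacks and delete the unasserted roles between $c$ and $u$. The map to $\mathcal J$ remains a projection: $c$ can use the other copy of $u$, and $u$ has a neighbour in its own copy of $\mathcal P$ that is mapped to $h(c)$. So the result is a tight model in which the test fails.

By Proposition 2, a tight forest model $\mathcal J_a$ of $\mathcal E$ refutes all these tests. In it, $c$ has type $m(a)$. Each ordinary neighbour $u$ has type $m(\bar g(u))$ and is joined to $c$ by the asserted roles only.

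Define $\mathcal J_{\mathcal A}$ by extending $\mathcal A$ as follows, for every ordinary $a$. Give $a$ the concept names and the edges to nominals that $c$ has in $\mathcal J_a$. Attach to $a$ a copy of the anonymous trees below $c$, including their edges to nominals. Every non-nominal element now has an *original* in some $\mathcal J_a$.

We show by induction on concepts in $\Gamma$ that each such element has the type of its original, and that nominals keep their types from $\mathcal A$. Only concepts $\exists r.C$ need attention.

- Anonymous elements have the same successors as their originals.
- The ordinary $r$-successors of $a$ are the $\bar g$-images of those of $c$. A successor $u$ of $c$ has type $m(\bar g(u))$, as does the original of $\bar g(u)$. The other successors of $c$ were copied.
- If a nominal satisfies $\exists r.C$ in $\mathcal A$, it does so in $\mathcal J_{\mathcal A}$. Conversely, each of its edges in $\mathcal J_{\mathcal A}$ leads to a nominal in $\mathcal A$ or is copied from some $\mathcal J_a$, where (T1) applies.

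So all types in $\mathcal J_{\mathcal A}$ occur in tight models of coverings of $\mathcal A$. Closed and inactive predicates are as in $\mathcal A$. Hence $\mathcal J_{\mathcal A}$ is a tight model with the stated properties. ∎

## 6 The Marking Algorithm

A covering may give different types to different preimages of an individual. For this reason, type elimination suffices to compute $m$. This section does not use convexity.

We consider pairs $(x,t)$, where $t\subseteq\Gamma$ and $x$ is an individual of $\mathcal A$ or a symbol $\star$. The symbol stands for anonymous elements and has no assertions or neighbours. A pair is *admissible* if:

- $t$ respects $\top,\bot,\sqcap,\sqcup$ and the concept inclusions, and contains only concepts that are non-empty in $\mathcal A$;
- $t$ contains every concept name of $\Gamma$ asserted for $x$, and no other closed concept name;
- if $x$ is a nominal, $t$ is its type in $\mathcal A$; otherwise $t$ contains no concept $\{o\}$.

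Write $t\to_r t'$ if the following hold for every super-role $s$ of $r$. If $\exists s.C\in\Gamma$ and $C\in t'$, then $\exists s.C\in t$. If $\exists s^-.C\in\Gamma$ and $C\in t$, then $\exists s^-.C\in t'$.

Pairs $(x,t)$ and $(y,t')$ *match* if $x,y$ are neighbours and $t\to_r t'$ for all $r\in\rho_{\mathcal A}(x,y)$. For active $r$, they are *$r$-linked* if $t\to_r t'$ and one of the following holds:

- $r$ is free;
- the pairs match, and all closed super-roles of $r$ belong to $\rho_{\mathcal A}(x,y)$.

**Algorithm Mark.** Mark all inadmissible pairs. Then, until nothing changes, mark $(x,t)$ if:

- (M1) for some neighbour $y$ of $x$, all matching pairs $(y,t')$ are marked; or
- (M2) for some $\exists r.C\in t$, all $r$-linked pairs $(y,t')$ with $C\in t'$ are marked.

The algorithm *rejects* if all pairs of some individual are marked.

**Proposition 3.** *Mark rejects iff no covering of $\mathcal A$ has a tight model. If it does not reject, then $m(a)$ is the intersection of all $t$ such that $(a,t)$ is unmarked.*

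*Proof.* Take a tight model of a covering $g$. An individual $b$ of type $t$ *realizes* $(g(b),t)$, and an anonymous element of type $t$ realizes $(\star,t)$. Realized pairs are admissible. Neighbours realize matching pairs, and the ends of an active $r$-edge realize $r$-linked pairs. By induction, no realized pair is ever marked.

Conversely, suppose Mark does not reject. Form an ABox $\mathcal B$ on the unmarked pairs $(x,t)$ with $x\ne\star$. Make matching pairs neighbours, and copy concept names and roles from $\mathcal A$. By (M1), $(x,t)\mapsto x$ is a covering.

Add the unmarked pairs $(\star,t)$ as anonymous elements. Put each $(x,t)$ into the concept names in $t$, and add an $r$-edge between all $r$-linked pairs. This respects the role inclusions and adds no closed or inactive fact. Every $r$-edge satisfies $t\to_r t'$, and (M2) supplies all required successors. So, by induction, $(x,t)$ has type $t$. We have a tight model of $\mathcal B$ that realizes exactly the unmarked pairs. ∎

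## 7 Rewriting into Datalog with Well-Founded Negation

### 7.1 The Target Language

We use non-disjunctive Datalog with negation and constants. The answers of a program are the goal atoms that are true in its well-founded model [15]. For a fixed program they can be computed in polynomial time.

We rely on a result of Van Gelder [14]. Let relations be defined as the least fixed point of first-order formulas in which they occur only positively. Then their tuples are the true atoms in the well-founded model of a program, obtained in polynomial time as follows. Push negations to the input atoms, and introduce a predicate $P_\varphi$ for each subformula $\varphi$. Translate $\wedge,\vee,\exists$ by positive rules, and translate $\psi=\forall y\,\varphi$ by

$$N_\psi(\vec x)\leftarrow \mathit{not}\ P_\varphi(\vec x,y),\qquad P_\psi(\vec x)\leftarrow\mathit{not}\ N_\psi(\vec x).$$

All variables are restricted to the active domain by additional body atoms.

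### 7.2 Rewriting OMQs

For $C\in\Gamma$, let $P_C$ be a unary predicate that holds for $a$ iff $C\in m(a)$.

**Lemma 4.** *Given a UCQ $q$, one can compute a context $\Gamma$ and a positive existential formula $q^\ast$, over the $P_C$, role names, equality and nominals, with the following properties for every ABox $\mathcal A$ not rejected by Mark.*

1. *If $q^\ast(\vec a)$ holds, then $q(\vec a)$ holds in all tight models of $\mathcal A$.*
2. *If $\mathcal O$ is convex, the converse holds too.*

*For c-acyclic $q$, the computation takes polynomial time.*

*Proof.* Let $q$ have the form (1). Generate $\Gamma$ from $\mathcal T$, the $C_i$, and all concepts $\exists r_j.\{o\}$ and $\exists r_j^-.\{o\}$. Replace $C_i(z)$ by $P_{C_i}(z)$, and replace $r(u,v)$ by

$$r(u,v)\ \vee\ \bigvee_o\big(v=o\wedge P_{\exists r.\{o\}}(u)\big)\ \vee\ \bigvee_o\big(u=o\wedge P_{\exists r^-.\{o\}}(v)\big).$$

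Property 1 holds because the type of $a$ in any tight model contains $m(a)$. For property 2, evaluate $q$ in $\mathcal J_{\mathcal A}$ and use items 1 and 2 of Theorem 3.

Now let $q$ be arbitrary, with at most $n$ variables per CQ. Generate $\Gamma$ from $\mathcal T$ and all tree concepts with at most $n+1$ nodes over the predicates of $\mathcal T$ and $q$, where nodes may have additional conjuncts $\exists r.\{o\}$. Consider the CQs with at most $n$ variables over the $P_C$ for these tree concepts, the role names, equality and nominals. Let $q^\ast$ be the disjunction of those that imply $q$ under the role inclusions when $P_C$ is read as $C$. This is a decidable containment test, and property 1 follows as before.

For property 2, take a match of $q$ in $\mathcal J_{\mathcal A}$. The facts it uses among individuals are edges of $\mathcal A$ or are recorded by atoms $P_A$ and $P_{\exists r.\{o\}}$. The anonymous elements in its image split into maximal subtrees. Describe each subtree, with its edges to nominals, by a tree concept $K\in\Gamma$.

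If the subtree hangs by the role $r$ from an individual $b$ in the image, record $P_{\exists r.K}(b)$. Otherwise it is connected to the rest of the image only through nominals. Then $K$ holds at some $b$ in $\mathcal A$ by (T2), and we record $P_K(b)$ with a new variable. The recorded atoms, with equalities for repeated or nominal values, form a true disjunct of $q^\ast$. ∎

*Proof of Theorem 1.* Item 3 is Proposition 1. For items 1 and 2, we express the condition

$$\text{for every small extension }\mathcal A'\text{ of the input, Mark rejects }\mathcal A'\text{ or }q^\ast(\vec a)\text{ holds for }\mathcal A'.\tag{2}$$

By Lemmas 1 and 4 and Proposition 3, condition (2) implies that $\vec a$ is a certain answer. If $\mathcal O$ is convex, the two are equivalent.

We use reserved constants for $0$, $1$, $\star$, the active predicates, and $k_\Gamma$ new individuals. A small extension is encoded by a tuple $\vec w$. It has one bit per new individual and one triple (predicate, argument, argument) per new assertion, padded with dummy triples.

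After precomputing $\sqsubseteq^*$, first-order formulas of polynomial size define the assertions of $\mathcal A'$ from $\vec w$ and the input. Another such formula, $\mathsf{valid}(\vec w)$, says that $\vec w$ is well formed and that $\mathcal A'$ has no new closed assertion. This also covers inputs that do not yet satisfy the role inclusions.

Encode subsets of $\Gamma$ as bit tuples $\vec t$. Truth of concepts in $\mathcal A'$, admissibility, matching and linking all have first-order definitions of polynomial size. Omitting the parameter $\vec w$, the marked pairs form the least relation that satisfies

$$\begin{aligned}\mathsf{Marked}(x,\vec t)\ \Leftarrow\ &\neg\mathsf{adm}(x,\vec t)\\ \vee\ &\exists y\,\big(\mathsf{nb}(x,y)\wedge\forall\vec t'\,(\mathsf{match}(x,\vec t,y,\vec t')\to\mathsf{Marked}(y,\vec t'))\big)\\ \vee\ &\bigvee_{\exists r.C\in\Gamma}\Big(t_{\exists r.C}=1\wedge\forall y,\vec t'\,\big(\mathsf{link}_r(x,\vec t,y,\vec t')\wedge t'_C=1\to\mathsf{Marked}(y,\vec t')\big)\Big).\end{aligned}$$

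Rejection says that some individual $x$ of $\mathcal A'$ satisfies $\forall\vec t\,\mathsf{Marked}(x,\vec t)$. The atom $P_C(x)$ becomes $\forall\vec t\,(t_C=0\to\mathsf{Marked}(x,\vec t))$. So (2) is the formula

$$\forall\vec w\,\big(\mathsf{valid}(\vec w)\to\mathsf{reject}(\vec w)\vee q^\ast(\vec w,\vec a)\big),$$

in which $\mathsf{Marked}$ occurs only positively. Section 7.1 turns it into a program, in time polynomial in the sizes of $\mathcal O$, the data signature, $\Gamma$ and $q^\ast$. ∎

Rewritability itself is characterized without any complexity assumption.

**Corollary 1.** *An ontology with a positive TBox is convex iff every UCQ under it has a rewriting into Datalog with well-founded negation.*

*Proof.* One direction is Theorem 1. For the other, such programs define only queries of fixed-point logic [14], and 3-satisfiability is not definable in that logic [2]. The map $\chi\mapsto\mathcal A_\chi$ of Proposition 1 is a first-order interpretation. So the UCQ constructed there has no rewriting. ∎

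## 8 The Need for Positivity

We now prove Theorem 2. We encode $L$ as a colouring problem, and then hide the colours from all data and queries.

### 8.1 A Colouring Problem

Fix an oblivious nondeterministic one-tape machine for $L\subseteq\{0,1\}^*$. All its runs on inputs of the same length have the same polynomial length and the same head movements. It never moves left of the first cell, and it accepts or rejects only in the last step.

The closed predicates are the roles $\mathsf{own},h,v$ and the concept names $\mathsf{Hub},\mathsf{Org},\mathsf{Word},\mathsf{One}$. All other concept names in this subsection are *colours*. We define a TBox $\mathcal T_0$, and call an ABox *colourable* if colours can be assigned to its individuals so that $\mathcal T_0$ holds.

Let $R=\{h,h^-,v,v^-\}$. A *hub* is an instance $z$ of $\mathsf{Hub}$, and its *cells* are its $\mathsf{own}$-successors. It is *defective* if one of the following holds.

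- (D1) Some $z'\ne z$ owns a cell of $z$, or owns an $R$-successor of such a cell.
- (D2) An $R$-successor of a cell has no owner; or a cell in $\mathsf{Org}$ has an $h$- or $v$-predecessor; or, at some cell, the concepts $\exists h.\top\sqcap\exists v.\top$, $\exists h.\exists v.\top$ and $\exists v.\exists h.\top$ do not all have the same truth value.
- (D3) Two distinct individuals are both cells in $\mathsf{Org}$; or are $s$-successors of one cell for some $s\in R$; or are reached from one cell along $hv$ and $vh$, respectively.

Let $\mathsf{Def}$ be the disjunction of the colour-free concept that expresses (D2) and of the following concepts, for $i\in\{1,2,3\}$ and $s\in R$:

$$K_i\sqcap\exists\mathsf{own}.\big(\exists\mathsf{own}^-.\neg K_i\sqcup\exists s.\exists\mathsf{own}^-.\neg K_i\big),$$

$$\exists\mathsf{own}.(\mathsf{Org}\sqcap X)\sqcap\exists\mathsf{own}.(\mathsf{Org}\sqcap\neg X),$$

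$$\exists\mathsf{own}.(\exists s.X\sqcap\exists s.\neg X),\qquad \exists\mathsf{own}.(\exists h.\exists v.X\sqcap\exists v.\exists h.\neg X).$$

**Lemma 5.** *Under every colouring, a hub in $\mathsf{Def}$ is defective. Under some colouring, all defective hubs are in $\mathsf{Def}$.*

*Proof.* Individuals that disagree on a colour are distinct, which gives the first claim.

For the second, choose one $z'$ for each hub $z$ with (D1). The edges $z\to z'$ form a loop-free graph of out-degree at most one, so $K_1,K_2,K_3$ can colour it properly. Hubs with (D2) need no colours. The remaining hubs have pairwise disjoint sets of cells, each closed under $R$. For each of them with (D3), put exactly one cell into $X$, namely the first of the two distinct individuals. ∎

Consider a non-defective hub with a cell $c$ in $\mathsf{Org}$. On its cells, $h$ and $v$ are commuting partial injections. The $h$-path and the $v$-path from $c$ are finite, since $c$ has no predecessor. Let their lengths be $\alpha$ and $\beta$.

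By the absence of (D2) and induction on the path length, an $h$-step does not change the number of available $v$-steps, and vice versa. So the cell $v^jh^i(c)$ has exactly $\alpha-i$ further $h$-steps and $\beta-j$ further $v$-steps. These cells are therefore distinct and form a rectangle. The longest prefix of its bottom row that lies in $\mathsf{Word}$ spells a word $w$, with $\mathsf{One}$ giving the bits.

The TBox $\mathcal T_0$ runs the machine on this rectangle. It has colours $Z_q$ for states and $S_\sigma$ for tape symbols:

$$\begin{gathered}\mathsf{Hub}\sqcap\neg\mathsf{Def}\sqsubseteq\forall\mathsf{own}.(\neg\mathsf{Org}\sqcup(\mathsf{In}\sqcap Z_{\rm start})),\qquad Z_{\rm reject}\sqsubseteq\bot,\\ \mathsf{In}\sqcap\mathsf{Word}\sqcap\mathsf{One}\sqsubseteq S_1\sqcap\forall h.\mathsf{In},\qquad \mathsf{In}\sqcap\mathsf{Word}\sqcap\neg\mathsf{One}\sqsubseteq S_0\sqcap\forall h.\mathsf{In},\\ \mathsf{In}\sqcap\neg\mathsf{Word}\sqsubseteq\mathsf{Blank},\qquad\mathsf{Blank}\sqsubseteq S_\square\sqcap\forall h.\mathsf{Blank},\\ Z_q\sqcup\mathsf{Right}\sqsubseteq\forall h.\mathsf{Right},\qquad Z_q\sqcup\mathsf{Left}\sqsubseteq\forall h^-.\mathsf{Left},\qquad(\mathsf{Left}\sqcup\mathsf{Right})\sqcap S_\sigma\sqsubseteq\forall v.S_\sigma,\\ Z_q\sqcap S_\sigma\sqsubseteq\bigsqcup_{(q',\sigma',d)}\forall v.(S_{\sigma'}\sqcap\forall d.Z_{q'}).\end{gathered}$$

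The last inclusion is present for non-halting $q$. Its disjunction ranges over the transitions from $(q,\sigma)$, with direction $d\in\{h,h^-\}$.

**Lemma 6.** *$L$ reduces in polynomial time to colourability, and colourability is decidable in polynomial time with an oracle for $L$.*

*Proof.* Take a colouring that satisfies $\mathcal T_0$. In the rectangle of a non-defective hub, following true disjuncts row by row gives a run on $w$ that does not reject inside the rectangle.

Conversely, suppose each such rectangle has a run of this kind. Colour the rectangle according to the run, up to the point where the run halts or leaves it. Extend $\mathsf{Left}$ along $h^-$. Any further cells this reaches lie outside the rectangle and carry no symbol. Different non-defective hubs have disjoint cells. So, together with the colouring of Lemma 5, this satisfies $\mathcal T_0$.

By obliviousness, either all runs on $w$ fit into a rectangle or none does, and we can tell which in polynomial time. Hence an ABox is colourable iff $w\in L$ for each rectangle into which the runs fit. This gives the oracle algorithm. For the reduction, map $w$ to one hub that owns a sufficiently large rectangle. ∎

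### 8.2 Hiding the Colours

*Proof of Theorem 2.* We use a device of Lutz and Wolter [10]. For each colour $Y$, take fresh, non-closed predicates $r_Y,s_Y,B_Y$. Let $\mathcal T_1$ consist of all inclusions $\top\sqsubseteq\exists r_Y.\top\sqcap\exists s_Y.B_Y$. Let $\mathcal T$ consist of $\mathcal T_1$ and of $\mathcal T_0$ with each colour $Y$ replaced by

$$H_Y=\exists r_Y.\forall s_Y.B_Y .$$

All roles of $\mathcal T_0$ are closed. So a model of an ABox $\mathcal A$ yields a colouring, by reading $Y$ as $H_Y$ on the individuals.

Conversely, take a colouring that satisfies $\mathcal T_0$, and grow a tree below each individual. For every $Y$, each element receives an $r_Y$-child, an $s_Y$-child in $B_Y$, and an $s_Y$-child outside $B_Y$. The last of these is omitted exactly at the $r_Y$-children of individuals coloured $Y$.

Then $\forall s_Y.B_Y$ holds exactly at those children, whatever $\mathcal A$ asserts. So $H_Y$ holds exactly at the individuals coloured $Y$. Anonymous elements have neither colours nor closed facts, and trigger no inclusion of $\mathcal T_0$. We have built a model of $\mathcal A$.

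This model maps homomorphically into every model of $\mathcal T_1$ and $\mathcal A$: send both $s_Y$-children to a successor in $B_Y$. Thus, over colourable ABoxes, every UCQ has the same certain answers as under $\mathcal T_1$ without closed predicates. These are computable in polynomial time, because $\mathcal T_1$ is an $\mathcal{EL}$ TBox [12]. Over all other ABoxes, every tuple is a certain answer.

Lemma 6 now gives the oracle algorithm. It also gives the reduction, using an instance query for a fresh concept name. Finally, if P ≠ NP, Ladner's theorem [6] provides an $L\in\mathrm{NP}\setminus\mathrm P$ that is not NP-hard even under Turing reductions. ∎

## 9 Conclusions and Future Work

For positive $\mathcal{ALCHOI}$ ontologies with closed predicates, including all those in normal form, convexity determines whether all UCQs can be answered without the guesses provided by stable negation. When they can, well-founded negation suffices, and the rewritings of c-acyclic queries stay polynomial. When they cannot, some UCQ is coNP-hard. For unrestricted $\mathcal{ALCI}$ ontologies there is no such dichotomy unless P = NP.

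**Future Work.** We have not shown that convexity is decidable. Our classification also concerns whole ontologies, and a non-convex ontology may still have many tractable queries. It remains to be seen whether stratified negation suffices for convex ontologies if larger programs are allowed, and whether the dichotomy survives the addition of number restrictions.

## Appendix

**Proof of Proposition 1, second claim.** Assume there are no nominals, and keep the notation of the first part. Disjoint unions of models are now models. Add to $\mathcal A$ a fresh role $u$ that connects all pairs of its individuals. This does not affect (H).

*Claim.* There is an $\ell$ such that, in every model of a multiple of $\mathcal A$, each copy satisfies one of the tests or reaches $\mathsf{Bad}$ in at most $\ell$ steps along active roles and $u$.

Shrink the inactive predicates. Call each copy of $\mathcal A$, and each anonymous element, a *block*. The *profile* of a block records its kind and, for each of its elements, which concepts of $\Gamma$ and which subconcepts of the $F_j$ hold there. The number of profiles has a bound $K$ that does not depend on the multiple.

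Consider the sets of profiles of blocks within $i$ active edges of the given copy, where movement inside a block is free. These sets grow with $i$, so those for $i$ and $i+1$ coincide for some $i\le K$. Keep the blocks within $i+1$ edges, and identify those with equal profiles, element by element.

Every remaining element has a representative whose active successors were all kept. So the recorded concepts are preserved, and we obtain a model of a multiple of $\mathcal A$. If $\mathsf{Bad}$ does not occur in these blocks, this model is tight, and (H) applies. This proves the claim with $\ell=2K+3$.

Let $D_1,\dots,D_n$ list those disjuncts of $Q$, and of the concepts $\exists r_1\cdots\exists r_i.\mathsf{Bad}$ with $i\le\ell$ and roles as in the claim, that hold at an individual in some model of a multiple of $\mathcal A$. For each $i$, add finitely many facts from such a model to that multiple. This gives an extension $\mathcal W_i$ that has a model and contains an individual $w_i$ satisfying $D_i$.

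Given $\chi$, take the disjoint union of $\mathcal A_\chi$, the $\mathcal W_i$, and $n+1$ further copies of $\mathcal A$ supplying individuals $z_0,\dots,z_n$. With fresh roles $f_0,\dots,f_n$, add for each $1\le i\le n$:

$$f_0(z_0,z_i),\qquad f_i(z_i,b)\ \text{ for all }b\in\mathrm{ind}(\mathcal A_\chi),\qquad f_j(z_i,w_j)\ \text{ for all }1\le j\le n,\ j\ne i.$$

The result is an extension of a multiple of $\mathcal A$. Consider the tree concept

$$D=\exists f_0.(\exists f_1.D_1\sqcap\dots\sqcap\exists f_n.D_n).$$

Suppose $\chi$ is unsatisfiable. By the claim, in every model either a copy in $\mathcal A_\chi$ reaches $\mathsf{Bad}$ within $\ell$ steps, or some clause belongs to $Q$. So an individual of $\mathcal A_\chi$ satisfies some $D_i$, and $z_i$ witnesses $D(z_0)$.

Suppose $\chi$ is satisfiable. Take the model of $\mathcal A_\chi$ in which $Q$ and $\mathsf{Bad}$ are empty, together with any models of the other parts, and interpret the $f_i$ as asserted. Each $z_i$ then fails $\exists f_i.D_i$, so $D(z_0)$ fails.

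Hence the tree-shaped CQ $D(x)$ is coNP-hard. ∎
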